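# Optimal Sample and Query Bounds for Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the zero-sum game problem, we are given sample access to the entries of an unknown $n\times m$ payoff matrix, $m\le n$, and must find an $\varepsilon$-equilibrium with probability at least $1-\delta$. The case $m=1$ is best arm identification, where the factor $\ln n$ of a union bound is known to be unnecessary. For general games, the best bound at constant confidence has been $O(n\varepsilon^{-2}\ln n)$ since Grigoriadis and Khachiyan (1995), even for noiseless samples.

We determine the worst-case sample complexity up to a universal constant, in all four parameters. It is
$$\Theta\left(\frac{n}{\varepsilon^{2}}\,\ln\frac{\min\{m,\ \varepsilon^{-1}\ln 2m\}}{\delta}\right).$$
For noiseless $n\times n$ games and $\varepsilon\ge n^{-0.49}$, the optimal number of queries and the optimal running time are both $\Theta(n\varepsilon^{-2}\ln(\varepsilon^{-1}\ln n))$. So the Grigoriadis–Khachiyan bound is optimal for polynomially small $\varepsilon$, but at constant accuracy the true complexity is $\Theta(n\ln\ln n)$. We also obtain the tight bound for coarse correlated equilibria, and show that the factor $\sqrt{\ln n}$ in bandit regret against adaptive adversaries is necessary.

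**Keywords:** pure exploration, best arm identification, zero-sum games, query complexity

## 1. Introduction

In a pure exploration problem, a learner samples unknown distributions adaptively and then commits to a decision. The basic example is best arm identification (Best-1-Arm), in which the decision is one of $n$ arms. Often the reward of an arm also depends on a choice made by an opponent, and the learner needs a mixture of arms that does well against every such choice. This gives the following problem.

**Definition 1.1 (Zero-Sum).** There is an unknown matrix $A\in[-1,1]^{n\times m}$, where $m\le n$ and $n\ge2$. A sample of entry $(i,j)$ is $A_{ij}$ plus independent standard Gaussian noise. The goal is to output distributions $x$ on the rows and $y$ on the columns with
$$\operatorname{Gap}(x,y):=\max_i\,(Ay)_i-\min_j\,(x^\top A)_j\le\varepsilon .$$
Such a pair is an *$\varepsilon$-equilibrium*. An algorithm is *$\delta$-correct* if, on every $A$, it halts almost surely and outputs an $\varepsilon$-equilibrium with probability at least $1-\delta$.

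**Remark 1.2.** Our upper bounds hold for any 1-sub-Gaussian noise. This includes *exact queries*, which return $A_{ij}$ itself. Our lower bound for Gaussian noise also holds when a sample is a $\pm1$ variable with mean $A_{ij}$.

The case $m=1$ is now understood up to constant factors. Its worst-case complexity is $\Theta(n\varepsilon^{-2}\ln\delta^{-1})$, by Even-Dar et al. (2002) and Mannor and Tsitsiklis (2004). For exact identification on a given instance, Chen and Li (2016) conjectured that $\ln\delta^{-1}$ is accompanied by a term they called the gap entropy. Chen, Li and Qiao (2017) came close to proving this, and Aronow et al. (2026) and Yao et al. (2026) settled it.

### 1.1 The Price of the Union Bound

All these results answer one question. A naive algorithm estimates every arm with confidence $\delta/n$, and so pays a factor $\ln n$. How much of that factor is real? For Best-1-Arm, none of it survives in the worst-case bound, and only the gap entropy survives instance by instance.

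For games, the question has been open even in the worst case. Grigoriadis and Khachiyan (1995) find an $\varepsilon$-equilibrium from $O(n\varepsilon^{-2}\ln n)$ entries, while Best-1-Arm gives the lower bound $\Omega(n\varepsilon^{-2})$.

The elimination methods for Best-1-Arm do not apply. They only need to keep one good arm alive. In a game, $y$ must be safe against every row, and a row that is useless against one mixture of columns may be the best reply to the next.

### 1.2 Our Results

We show that $n$ should be replaced, inside the logarithm, by
$$k=\min\{m,\ \varepsilon^{-1}\ln 2m\}.$$
Throughout, $\varepsilon\le0.001$ and $\delta\le0.01$.

**Theorem 1.3.** There is a $\delta$-correct algorithm for Zero-Sum that takes $O\big(n\varepsilon^{-2}\ln(k/\delta)\big)$ samples in expectation on every game.

**Theorem 1.4.** Every $\delta$-correct algorithm for Zero-Sum takes $\Omega\big(n\varepsilon^{-2}\ln(k/\delta)\big)$ samples in expectation on some game.

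At constant confidence, the two theorems give the following.

| Regime | Sample complexity |
|---|---|
| $m=1$ (known) | $\Theta(n\varepsilon^{-2})$ |
| $2\le m\le1/\varepsilon$ | $\Theta(n\varepsilon^{-2}\ln m)$ |
| $m=n$, $\varepsilon\ge1/\ln n$ | $\Theta(n\varepsilon^{-2}\ln\ln n)$ |
| $m=n$, $\varepsilon\le n^{-\Omega(1)}$ | $\Theta(n\varepsilon^{-2}\ln n)$ |

The same answer holds without noise, over almost the whole range of $\varepsilon$ in which it is smaller than the size of the matrix. Running time is measured with unit-cost real arithmetic and random numbers.

**Theorem 1.5.** Let $n$ be sufficiently large and $\varepsilon\ge n^{-0.49}$. With exact queries, an $\varepsilon$-equilibrium of an $n\times n$ game can be found with probability $2/3$ in time
$$O\big(n\varepsilon^{-2}\ln(\varepsilon^{-1}\ln n)\big).$$
Every algorithm with this success probability needs $\Omega\big(n\varepsilon^{-2}\ln(\varepsilon^{-1}\ln n)\big)$ queries in the worst case.

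To our knowledge, this is the first $o(n\ln n)$ algorithm for small constant $\varepsilon$. It improves on $n\varepsilon^{-2}\ln n$ whenever $\varepsilon=n^{-o(1)}$.

The algorithm extends to general-sum games. A distribution on action profiles is an *$\varepsilon$-coarse correlated equilibrium* if no player gains more than $\varepsilon$ by switching to a fixed action.

**Corollary 1.6.** Fix a number of players $\nu\ge2$, each with $n$ actions and payoffs in $[-1,1]$. Finding an $\varepsilon$-coarse correlated equilibrium with probability $1-\delta$ takes $\Theta_\nu\big(n\varepsilon^{-2}\ln(\min\{n,\varepsilon^{-1}\ln 2n\}/\delta)\big)$ noisy payoff samples in the worst case.

Finally, consider adversarial bandits with $n$ arms, $N$ rounds and rewards $r_t(i)\in[-1,1]$. The regret of a learner who plays $i_1,\dots,i_N$ is $\max_i\sum_t r_t(i)-\sum_t r_t(i_t)$. Audibert and Bubeck (2010) showed that expected regret $O(\sqrt{nN})$ is attainable against oblivious adversaries. Against adaptive adversaries their bound keeps the logarithm of Auer et al. (2002), and is $O(\sqrt{nN\ln n})$. That logarithm is necessary.

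**Corollary 1.7.** Let $n$ be sufficiently large and $N\ge n^2$. Every bandit algorithm has expected regret $\Omega(\sqrt{nN\ln n})$ against some adaptive adversary.

## 2. Related Work

**Payoff queries.** Goldberg and Roth (2016) obtain the $O(n\varepsilon^{-2}\ln n)$ query bound from multiplicative weights. Fearnley et al. (2013) prove a lower bound of $\Omega(n\ln n)$ for $\varepsilon=O(1/\ln n)$. Deterministic algorithms need $\Omega(n^2)$ queries (Grigoriadis and Khachiyan, 1995; Fearnley and Savani, 2013). Clarkson et al. (2012) extend the sublinear approach to linear classification, with bounds tight up to logarithms. Matrix-vector queries form a different model; see Karmarkar et al. (2026).

**Instance-dependent bounds.** Maiti et al. (2023) give gap-dependent bounds for $n\times2$ games, and Maiti et al. (2024) do so for pure saddle points. Maiti (2025) asks for the general case. Our results concern the worst case and do not answer that question.

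**Best-$k$-Arm and collaborative learning.** Kalyanakrishnan et al. (2012) show that selecting $k$ near-best arms costs an extra factor $\ln k$. A similar factor appears in lower bounds for learning from many distributions (Blum et al., 2017; Haghtalab et al., 2022). For a class of $m$ hypotheses, the latter bound has a factor $\ln\ln m$. This is the closest precedent for the $\ln\ln m$ term in Theorem 1.4.

**Constraint sampling.** Clarkson (1995) solves linear programs by sampling constraints and then adding the few that are violated; see also Gärtner and Welzl (2001). Hazan and Koren (2016) use random subsets of actions to solve games given best-response oracles. The double oracle method (McMahan et al., 2003) grows a subgame from best replies. We use these ideas, together with the cumulative sum test of Page (1954). Our main difficulty is that violations must be detected from noisy samples, at a confidence far too low for a union bound over all actions.

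## 3. Preliminaries

Rows and columns are both called *actions*. The *value* of $A$ is $\min_y\max_i(Ay)_i$. If $(x,y)$ is an $\varepsilon$-equilibrium, then $\max_i(Ay)_i$ exceeds the value by at most $\varepsilon$.

A variable $\xi$ is *$\sigma^2$-sub-Gaussian* if $\mathrm E\,e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. To *pull row $i$ against $y$* is to draw $j\sim y$ and sample entry $(i,j)$. The result is $(Ay)_i$ plus 2-sub-Gaussian noise. Columns are pulled against $x$ in the same way.

We use two standard facts. The first is the maximal form of Azuma's inequality. For the second, see Kaufmann et al. (2016, Lemma 1).

**Fact 3.1.** If each $\xi_t$ is $\sigma^2$-sub-Gaussian given the past, then
$$\Pr\Big[\max_{t\le T}|\xi_1+\dots+\xi_t|\ge u\Big]\le2e^{-u^2/(2T\sigma^2)}.$$

**Fact 3.2 (Change of Distribution).** Let $P$ and $Q$ be the laws of an algorithm's transcript on two inputs. Then $\mathrm{KL}(P,Q)$ is the sum, over the entries, of the expected number of samples of the entry under $P$ times the divergence of one such sample. For any two laws and any event $\mathcal E$,
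$$\mathrm{KL}(P,Q)\ge P(\mathcal E)\ln\frac1{Q(\mathcal E)}-\ln2 .$$

The divergence between $\pm1$ variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. So for means in $[-1/2,1/2]$ that differ by $\gamma$, one sample has divergence at most $2\gamma^2$ in both noise models.

## 4. The Lower Bound

### 4.1 A Comparison with Previous Lower Bound Techniques

The usual argument for Best-1-Arm raises one arm, and this yields $\ln\delta^{-1}$. We raise $\kappa$ rows at once and give the column player just enough power to neutralize $\kappa$ rows. She must then find all of them.

The events "exactly this raised row was missed" are disjoint, so on average each has probability at most $\delta/\kappa$. This counting step is that of Kalyanakrishnan et al. (2012). What we add is a pair of games that realize $\kappa\approx\ln m$ and $\kappa\approx\min\{m,1/\varepsilon\}$, and a way to carry the argument to exact queries (Appendix B).

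### 4.2 Proof of Theorem 1.4

**Lemma 4.1.** Let $I$ be a set of $h$ rows and $1\le\kappa\le(h+1)/2$. For each $U\subseteq I$ with $|U|\le\kappa$, let $P_U$ be the law of an algorithm's transcript on an input indexed by $U$. Suppose that adding $i$ to $U$ affects only samples from row $i$, each with divergence at most $2\gamma^2$. Let $S\subseteq I$ be a function of the transcript such that

- $P_U[\,U\subseteq S\text{ and }|S|\le h/2\,]\ge1/2$ whenever $|U|=\kappa-1$;
- $P_W[\,W\not\subseteq S\,]\le\beta$ whenever $|W|=\kappa$.

Then for some $U$ the expected number of samples under $P_U$ is at least
$$\frac{h}{4\gamma^2}\Big(\frac14\ln\frac\kappa\beta-\ln2\Big).$$

*Proof.* Draw a uniform set $U$ of size $\kappa-1$ and a uniform $i\in I\setminus U$, and put $W=U\cup\{i\}$. Let $P$ and $Q$ be the joint laws of $(U,i,\text{transcript})$ when the transcript follows $P_U$ and $P_W$, respectively. Let $\mathcal E$ be the event that $U\subseteq S$ and $i\notin S$.

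Under $P$, the transcript is independent of $i$ given $U$, so $P(\mathcal E)\ge1/4$. Under $Q$, the row $i$ is uniform in $W$ given $W$ and the transcript. Since $\mathcal E$ says that $W\setminus S=\{i\}$, we get $Q(\mathcal E)\le\beta/\kappa$.

If every $P_U$ takes at most $\tau$ samples in expectation, then
$$\mathrm{KL}(P,Q)\le\frac{2\gamma^2\tau}{h-\kappa+1}\le\frac{4\gamma^2\tau}{h}.$$
Fact 3.2 finishes the proof. ∎

*Proof of Theorem 1.4.* The construction works for all $\varepsilon\le0.005$. Put $\gamma=100\varepsilon$ and $\kappa=\max\{\kappa_1,\kappa_2\}$, where
$$\kappa_1=\Big\lfloor\frac{\log_2m}{100}\Big\rfloor,\qquad \kappa_2=\Big\lfloor\min\Big\{\frac{m-1}{100},\frac1{2\gamma}\Big\}\Big\rfloor .$$
Since $k\le\min\{m,1/\varepsilon\}\cdot\max\{1,\ln2m\}$, we have $k=O((\kappa+1)^2)$. Suppose first that $\kappa\ge1$.

**Construct the games.** We have $100\kappa\le n-1$. Choose a set $I$ of $h$ rows, with $(n-1)/2\le h\le n-1$, split into $100\kappa$ groups of equal size. Each column $j$ gives a nonnegative *discount* $d_j(g)$ to each group $g$.

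- If $\kappa=\kappa_1$, there is one column for each set of $\kappa$ groups. It gives discount $\gamma$ to those groups and $0$ to the others.
- Otherwise, there is one column for each group. It gives discount $\gamma\kappa\le1/2$ to that group and $0$ to the others.

This uses at most $m$ columns, and we duplicate columns to reach $m$. In both cases:

(a) under every mixture $y$, the average discount of the groups is $\gamma/100=\varepsilon$;

(b) for any $\kappa$ groups, some mixture gives each of them discount $\gamma$.

For $U\subseteq I$ with $|U|\le\kappa$, let $A^U$ be zero outside $I$, and let
$$A^U_{ij}=\gamma\cdot\mathbb 1[i\in U]-d_j(\text{group of }i)\qquad(i\in I).$$
All entries lie in $[-1/2,1/2]$. The value of $A^U$ is at least $0$ because there is a zero row, and at most $0$ by (b).

**Extract a set from the output.** Let $S$ consist of the rows of $I$ whose discount under the output $y$ is at least $2\varepsilon$. By (a) and Markov's inequality, $|S|\le h/2$. If the output is an $\varepsilon$-equilibrium of $A^U$, each row of $U$ has discount at least $\gamma-\varepsilon$, so $U\subseteq S$.

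Thus Lemma 4.1 applies with $\beta=\delta$. Since $\kappa/\delta\ge100$, it gives $\Omega(n\varepsilon^{-2}\ln(\kappa/\delta))=\Omega(n\varepsilon^{-2}\ln(k/\delta))$.

**The case $\kappa=0$.** Here $k=O(1)$. Make all columns equal. Row 1 has payoff $0$, and $I$ consists of the other rows. A row of $I$ has payoff $\gamma/2$ if it is in $U$, and $-\gamma/2$ otherwise. An $\varepsilon$-equilibrium has $x_1>1/2$ if $U=\emptyset$, and $x_1<1/2$ if $|U|=1$. Put $S=\emptyset$ if $x_1>1/2$ and $S=I$ otherwise. Lemma 4.1, with $1$ in place of $\kappa$ and $\beta=\delta$, gives $\Omega(n\varepsilon^{-2}\ln\delta^{-1})$. ∎

## 5. The Upper Bound

We find a $12\varepsilon$-equilibrium. Rescaling $\varepsilon$ then gives Theorem 1.3.

The idea is to solve the game only on a small random pool of actions. The resulting strategies can be beaten by only $\operatorname{poly}(k/\delta)$ actions, however large $n$ is. We screen all actions cheaply, add the suspects to the pool, and repeat. The final answer is the average over the rounds, which dilutes the harm that an action does before it is caught. Missing an action matters only if it is one of the few dangerous ones, so the union bound ranges over those alone.

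Fix a sufficiently large integer constant $K_0$, and set
$$K=\max\{K_0,\lceil k/\delta\rceil\},\qquad p=K^{-10},\qquad T=\begin{cases}\lceil2/\varepsilon\rceil,&\varepsilon\ge K^{-2},\\ K^2,&\varepsilon<K^{-2}.\end{cases}$$
Then $\ln K=O(\ln(k/\delta))$ and $T\le\min\{2K^2,3/\varepsilon\}$. From $K\ge k$ we also get
$$\ln 2m\le K,\qquad\text{and}\qquad m\le K\ \text{ if }\ \varepsilon<K^{-2}.\tag{1}$$

### 5.1 Building Blocks

**Median elimination.** We use the algorithm of Even-Dar et al. (2002), whose analysis needs only sub-Gaussian tails.

**Fact 5.1.** Given $s$ arms with 2-sub-Gaussian noise, Med-Elim returns an arm whose mean is within $\varepsilon$ of the largest, with probability at least $1-\beta$. It uses $O(s\varepsilon^{-2}\ln\beta^{-1})$ samples and time.

**Multiplicative weights.** Hedge (Freund and Schapire, 1999) runs on $d$ actions. At step $u$ it uses the distribution $w_u(j)\propto\exp(-\lambda\sum_{u'<u}\hat\ell_{u'}(j))$, with $\lambda=\varepsilon/5$. A loss vector $\ell_u\in[-1,1]^d$ is then chosen, possibly depending on $w_u$. Hedge observes $\hat\ell_u$, where each coordinate of $\hat\ell_u-\ell_u$ is 2-sub-Gaussian given the past and $\ell_u$.

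**Fact 5.2.** If $D\ge20\varepsilon^{-2}\ln(d/\beta)$, then with probability at least $1-2\beta$,
$$\frac1D\sum_{u\le D}\langle w_u,\ell_u\rangle\le\min_j\frac1D\sum_{u\le D}\ell_u(j)+\varepsilon .$$

*Proof.* Let $\Phi_u=\sum_j\exp(-\lambda\sum_{u'\le u}\hat\ell_{u'}(j))$. Given the past and $\ell_u$, Hoeffding's lemma gives
$$\mathrm E\,\Phi_u\le\Phi_{u-1}\sum_jw_u(j)e^{-\lambda\ell_u(j)+\lambda^2}\le\Phi_{u-1}e^{-\lambda\langle w_u,\ell_u\rangle+3\lambda^2/2}.$$
So by Markov's inequality, with probability $1-\beta$,
$$\ln\Phi_D\le\ln(d/\beta)-\lambda\sum_u\langle w_u,\ell_u\rangle+\tfrac32\lambda^2D.$$
Likewise, with probability $1-\beta$, every $j$ satisfies $\lambda\sum_u(\hat\ell_u(j)-\ell_u(j))\le\lambda^2D+\ln(d/\beta)$. Since $\ln\Phi_D\ge-\lambda\sum_u\hat\ell_u(j)$, the total regret is at most $2\lambda^{-1}\ln(d/\beta)+\frac52\lambda D\le\varepsilon D$. ∎

In particular, let both players run Hedge, and at each step pull every action once against the opponent's current distribution. Adding the two regret bounds shows that the average distributions form a $2\varepsilon$-equilibrium. With $\beta=\delta/4$, this takes $O(n\varepsilon^{-2}\ln(n/\delta))$ samples and time. We call this classical method Self-Play.

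**Solving on a pool.** Given strategies $x,y$ and a number $v$, define the *excess* of row $i$ and of column $j$ by
$$e(i)=(Ay)_i-v-2\varepsilon,\qquad e(j)=v-2\varepsilon-(x^\top A)_j .$$
An action with positive excess is an *outlier*. The triple $(x,y,v)$ is *good* for a set $R$ of actions if

1. no action of $R$ is an outlier;
2. there are at most $2K^{18}$ outliers;
3. every excess is at most $\varepsilon T$.

**Lemma 5.3.** Suppose that $n\ge K^{40}$ and $|R|\le pn$. There is a procedure Solve$(R)$ that returns a triple good for $R$ with probability at least $1-K^{-4}$, and takes $O(n\varepsilon^{-2}K^{-2})$ samples in expectation. If $\varepsilon\ge K^{-2}$, this bound holds on every run, for both samples and time.

The proof is in Appendix A.

### 5.2 Algorithm

Let $b=\lceil124\ln K/(T\varepsilon^2)\rceil$.

> **Algorithm 1: Screen-and-Promote**
>
> 1. If $n<K^{40}$, return the output of Self-Play.
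> 2. Set $R\leftarrow\emptyset$, and $Z(a)\leftarrow0$ for every action $a$.
> 3. For $t=1,\dots,T$:
>    - If $|R|>pn$, abort and return any pair of strategies.
>    - Set $(x_t,y_t,v_t)\leftarrow$ Solve$(R)$.
>    - Pull each row $b$ times against $y_t$, and each column $b$ times against $x_t$. Let $\hat e_t(a)$ be the excess of $a$ computed from its empirical mean.
>    - For each action $a$, set $Z(a)\leftarrow\max\{0,Z(a)+\hat e_t(a)\}$. If $Z(a)\ge2\varepsilon T$, *promote* $a$ by adding it to $R$.
> 4. Return $\bar x=\frac1T\sum_tx_t$ and $\bar y=\frac1T\sum_ty_t$.

If $n<K^{40}$, then $\ln(n/\delta)=O(\ln K)$ and Self-Play meets the required bound. From now on, $n\ge K^{40}$.

### 5.3 Observations

Let $e_t(a)$ be the true excess in round $t$, and let $\xi_t(a)=\hat e_t(a)-e_t(a)$. For the analysis, we freeze the run as soon as Solve returns a triple that is not good, before that round's pulls. After a freeze or an abort we set $\xi_t(a)=0$.

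The first observation follows by induction on $t$.

**Observation 5.4.** After round $t$, $Z(a)=\max_{1\le s\le t+1}\sum_{u=s}^t\hat e_u(a)$, where the empty sum is $0$.

Let $\sigma(a)$ be the first round in which pulls are made and $a$ is an outlier, with $\sigma(a)=\infty$ if there is none. Call $a$

- *noisy* if $|\sum_{u\le t}\xi_u(a)|\ge\varepsilon T$ for some $t$;
- *missed* if $\sum_{u=\sigma(a)}^t\xi_u(a)\le-\varepsilon T$ for some $t\ge\sigma(a)$.

**Observation 5.5.** At most $4K^{20}$ actions have $\sigma(a)<\infty$. For every action $a$,
$$\Pr[a\text{ is noisy}]\le K^{-30},\qquad\Pr[a\text{ is missed}]\le K^{-30}\Pr[\sigma(a)<\infty].$$

*Proof.* Pulls are made only in rounds with a good triple, so the count is at most $2K^{18}T\le4K^{20}$.

Each $\xi_t(a)$ is $(2/b)$-sub-Gaussian given the history before the pulls of round $t$. Fact 3.1 bounds the first probability by $2e^{-\varepsilon^2Tb/4}\le K^{-30}$.

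The event $\sigma(a)=s$ is determined before the pulls of round $s$. So the same bound applies, conditionally on that event, to the sums that start at round $s$. Summing over $s$ gives the second inequality. ∎

The last inequality is where the factor $\ln n$ disappears. When it is summed over all actions, it involves only the expected number of actions that ever become outliers.

### 5.4 Correctness

Let $\mathcal E$ be the event that the run is never frozen, at most $pn/2$ actions are noisy, and no action is missed.

**Event $\mathcal E$ implies correctness.** Suppose an action is not noisy and has not been an outlier so far. Then every interval sum of its estimates $\hat e_u(a)$ is less than $2\varepsilon T$. By Observation 5.4, it has not been promoted. Hence $|R|\le pn/2+4K^{20}\le pn$ throughout, because $pn\ge K^{30}$. So the algorithm does not abort.

We claim that every action satisfies
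$$\sum_{t=1}^Te_t(a)\le4\varepsilon T.\tag{2}$$
This is clear if $\sigma(a)=\infty$. Otherwise, let $t$ be the last round that begins with $a\notin R$. By property 1 of good triples, $t\ge\sigma(a)$, and the excess of $a$ is nonpositive after round $t$. It is also nonpositive before round $\sigma(a)$.

Since $a$ was not promoted in round $t-1$, Observation 5.4 gives $\sum_{u=\sigma(a)}^{t-1}\hat e_u(a)<2\varepsilon T$. Since $a$ is not missed, $\sum_{u=\sigma(a)}^{t-1}e_u(a)<3\varepsilon T$. Round $t$ adds at most $\varepsilon T$, by property 3. This proves (2).

Let $\bar v$ be the average of the $v_t$. By linearity, (2) says that $(A\bar y)_i\le\bar v+6\varepsilon$ for every row, and $(\bar x^\top A)_j\ge\bar v-6\varepsilon$ for every column. Thus $\operatorname{Gap}(\bar x,\bar y)\le12\varepsilon$.

**Event $\mathcal E$ is likely.** By Lemma 5.3, a freeze has probability at most $TK^{-4}\le2K^{-2}$. There are at most $2n$ actions, so by Markov's inequality more than $pn/2$ of them are noisy with probability at most $4K^{-20}$. Finally, some action is missed with probability at most
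$$K^{-30}\sum_a\Pr[\sigma(a)<\infty]\le4K^{-10}.$$
The total is at most $1/K\le\delta$.

### 5.5 Sample Complexity

The screening pulls number at most $2nTb=O(n\varepsilon^{-2}\ln K)$, because $T\le3/\varepsilon$. The at most $2K^2$ calls to Solve take $O(n\varepsilon^{-2})$ samples in expectation. This proves Theorem 1.3. ∎

Now let $m=n$. If $n\ge K^{40}$, then $m>K$, and (1) gives $\varepsilon\ge K^{-2}$. So Lemma 5.3 also bounds the time spent in Solve. Each screening pull takes constant time once alias tables for $x_t$ and $y_t$ are built, which takes $O(n)$ time per round. If $n<K^{40}$, Self-Play already runs in the required time. This proves the upper bound in Theorem 1.5.

### 5.6 Discussion

The two bounds explain the factor $\ln k$ in the same way. The learner must find every one of a small number of hidden actions. The lower bound hides $k^{\Omega(1)}$ of them, and the algorithm shows that, at constant confidence, only $k^{O(1)}$ ever matter.

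We have not optimized the constants. In particular, the threshold $K^{40}$ makes the improvement over Self-Play an asymptotic one. For exact queries, the range $\varepsilon<n^{-0.49}$ is not covered by Theorem 1.5.

## Organization of the Appendix

Appendix A constructs Solve and proves Lemma 5.3. Appendix B proves the lower bound in Theorem 1.5. Appendix C proves Corollaries 1.6 and 1.7.

## Appendix A. Solving on a Pool

### A.1 The Case $\varepsilon\ge K^{-2}$

Let $s=\lceil pn\rceil$ and $D=\lceil20\varepsilon^{-2}\ln(mK^5)\rceil$. By (1), $D\le K^6$.

> **Algorithm 2: Solve$(R)$ for $\varepsilon\ge K^{-2}$**
>
> 1. If $m\le s$, let $C$ contain all columns. Otherwise, let $C$ consist of the columns of $R$ and $s$ independent uniform columns.
> 2. Run Hedge on $C$ for $D$ steps. At step $u$, with current distribution $w_u$:
>    - Draw $s$ fresh independent uniform rows.
>    - Run Med-Elim on these rows and the rows of $R$, pulled against $w_u$, with accuracy $\varepsilon$ and error $K^{-11}$. Let $i_u$ be its output.
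>    - Sample $(i_u,j)$ once for each $j\in C$, and give the results to Hedge as $\hat\ell_u$.
> 3. Return the empirical distribution $x$ of $i_1,\dots,i_D$, together with $y=\frac1D\sum_uw_u$ and $v=\frac1D\sum_u\langle w_u,\hat\ell_u\rangle$.

The samples and time are $O(Dpn\varepsilon^{-2}\ln K)=O(n\varepsilon^{-2}K^{-2})$.

**Properties 1 and 3.** Let $v^*=\frac1D\sum_u(Aw_u)_{i_u}$. By Facts 3.1, 5.1 and 5.2, the following all hold except with probability $4K^{-5}$:

- $|v-v^*|\le\varepsilon$;
- every call to Med-Elim succeeds;
- $(x^\top A)_j\ge v^*-\varepsilon$ for all $j\in C$.

Then no column of $C$ is an outlier. Suppose that at every step, row $i$ is no better against $w_u$ than some row given to Med-Elim. Then $(Ay)_i\le v^*+\varepsilon$, so $i$ is not an outlier. This includes every row of $R$, which proves property 1. Since $v^*\in[-1,1]$, every excess is at most $2\le\varepsilon T$, which proves property 3.

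**Row outliers.** The distribution $w_u$ is fixed before the $s$ rows of step $u$ are drawn. They miss the best $K^{11}$ rows against $w_u$ with probability at most $e^{-pK^{11}}=e^{-K}$. If this happens at no step, then at most $DK^{11}\le K^{17}$ rows are ever strictly better than all the drawn rows. Only these can be outliers.

**Column outliers.** There are none if $m\le s$. Otherwise $n\le mK^{10}$, so $\ln n\le2K$ by (1). The output $x$ has at most $n^D\le e^{2K^7}$ possible values. For each fixed value, the $s$ random columns miss the best $K^{18}$ columns against it with probability at most $e^{-pK^{18}}=e^{-K^8}$. So, except with probability $e^{2K^7-K^8}$, fewer than $K^{18}$ columns are strictly better against $x$ than all of $C$. Only these can be outliers.

This proves property 2. The total failure probability is at most $K^{-4}$ when $K_0$ is large. ∎

### A.2 The Case $\varepsilon<K^{-2}$

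Here $m\le K$ by (1), but $1/\varepsilon$ may be arbitrarily large, so we cannot afford $\varepsilon^{-2}$ steps of Hedge. We solve a linear program in $m$ dimensions instead. Most rows are estimated at low confidence. We raise the confidence only for rows that determine the current optimum.

**Copies and estimates.** Each row $i$ has two *copies*: a coarse one with accuracy $\eta=\varepsilon T/4$, and a fine one with accuracy $\eta=\varepsilon/2$. All coarse copies are *selected*, as are the fine copies of the rows in $R$. Each other fine copy is selected independently with probability $p$.

Let $L=\lceil\log_2\ln n\rceil$. Each copy has independent estimates $\hat a^0,\dots,\hat a^L\in\mathbb R^m$ of its row $A_i$. We regard all of them as drawn in advance, but pay for one only when we look at it. Call $\hat a^l$ *accurate* if $\|\hat a^l-A_i\|_\infty\le\eta2^{-l-2}$. We use $O(8^l\eta^{-2}\ln K)$ samples per entry, so that
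$$\Pr[\hat a^l\text{ is not accurate}]\le K^{-10\cdot2^l}.$$

A copy *fails at level* $l\ge1$ if $\|\hat a^l-\hat a^{l-1}\|_\infty>\eta2^{-l}$. This requires one of the two estimates to be inaccurate, so it has probability at most $2K^{-5\cdot2^l}$. A copy is *sound* if it fails at no level.

Let $\mathcal F$ be the event that $\hat a^L$ is accurate for all $2n$ copies. It has probability at least $1-2n^{-9}$. On $\mathcal F$, the triangle inequality shows that every sound copy satisfies
$$\|\hat a^0-A_i\|_\infty\le2\eta.\tag{3}$$

**The linear program.** Each copy defines the constraint $\langle\hat a^0,y\rangle-2\eta\le v$. For a set $S$ of copies, let $\mathrm{LP}(S)$ be the lexicographically smallest $(v,y)$ that satisfies these constraints, with $v\ge-1$ and $y$ a distribution on the columns.

Some subset $B\subseteq S$ with $|B|\le m$ has $\mathrm{LP}(B)=\mathrm{LP}(S)$. To see this, apply Helly's theorem in the $m$-dimensional domain to the constraints and the convex set of lexicographically smaller points. We call $B$ a *basis* of $S$.

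> **Algorithm 3: Solve$(R)$ for $\varepsilon<K^{-2}$**
>
> 1. Let $S$ be the set of selected copies, and look at $\hat a^0$ for each.
> 2. Compute a basis $B$ of $S$.
> 3. For $l=1,\dots,L$, look at $\hat a^l$ for each copy in $B$. As soon as a copy fails, delete it from $S$ and go back to step 2.
> 4. Return $(v,y)=\mathrm{LP}(B)$, together with the strategy $x$ described below.

Let $\Sigma$ be the set of copies that are selected and sound. At the end $B\subseteq\Sigma\subseteq S$, so the output equals $\mathrm{LP}(\Sigma)$.

If $v=-1$, let $x$ be arbitrary. Otherwise, the minimax theorem gives a distribution on $B$ under which the average of the vectors $\hat a^0-2\eta\mathbf 1$ is at least $v$ in every coordinate. Let $x$ be the induced distribution on rows. On $\mathcal F$, (3) gives $(x^\top A)_j\ge v$ for every $j$. So no column is an outlier.

**Row outliers.** Say that $(v,y)$ *violates* a copy of row $i$ with accuracy $\eta$ if $(Ay)_i>v+4\eta$. A row is an outlier exactly when its fine copy is violated. If its coarse copy is not violated, its excess is at most $\varepsilon T$.

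For a copy $c$, define two events:

- $X_c$ is the event that $\mathrm{LP}(\Sigma\setminus\{c\})$ violates $c$;
- $Y_c$ is the event that $c$ is selected and all its estimates are accurate.

They are independent, since $X_c$ depends only on the other copies. If both occur, then $c\in\Sigma$ and $\mathrm{LP}(\Sigma\setminus\{c\})$ breaks the constraint of $c$. So $c$ belongs to every basis of $\Sigma$. At most $m$ copies can do so, which gives
$$\sum_c\Pr[X_c]\Pr[Y_c]\le m.\tag{4}$$

Now suppose that $\mathcal F$ holds and the output violates $c$. By (3), $c\notin\Sigma$. So $X_c$ occurs and $Y_c$ does not. Hence
$$\Pr[\mathcal F\text{ holds and the output violates }c]\le\Pr[X_c]\,(1-\Pr[Y_c]).\tag{5}$$

Coarse copies, and fine copies of rows in $R$, have $\Pr[Y_c]\ge1-2K^{-10}$. By (4) and (5), the probability that $\mathcal F$ holds and any of them is violated is at most $4mK^{-10}\le4K^{-9}$. This gives properties 1 and 3.

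Every fine copy has $\Pr[Y_c]\ge p/2$. By (4) and (5), the number of outliers, counted only when $\mathcal F$ holds, has expectation at most $2m/p\le2K^{11}$. It exceeds $K^{18}$ with probability at most $2K^{-7}$. This gives property 2. The total failure probability is at most $K^{-4}$.

**Sample complexity.** Recall that $T=K^2$ and $m\le K$. Step 1 takes
$$O\big(nm(\varepsilon K^2)^{-2}\ln K+pnm\varepsilon^{-2}\ln K\big)=O(n\varepsilon^{-2}K^{-2})$$
samples in expectation.

A pass through step 3 that ends at level $l$ takes $O(m^28^l\varepsilon^{-2}\ln K)$ samples. If the pass deletes a copy, charge its cost to that copy. Each copy is charged at most once, so the expected total charge is at most
$$2n\sum_{l\ge1}2K^{-5\cdot2^l}\cdot O(m^28^l\varepsilon^{-2}\ln K)=O(n\varepsilon^{-2}K^{-7}).$$
The last pass takes $O(K^3\varepsilon^{-2}\ln^3n)$ samples. This is $O(n\varepsilon^{-2}K^{-2})$ because $n\ge K^{40}$. The proof of Lemma 5.3 is complete. ∎

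## Appendix B. Lower Bound for Exact Queries

We plant the noise in the matrix itself, by making the entries random signs. The new difficulty is that the output may exploit the particular signs that the algorithm has read. We show that a correct output is too spread out for this to help on most rows.

### B.1 Useful Lemmas

**Lemma B.1.** A linear combination of independent $\pm1$ variables, each with mean in $[-1/2,1/2]$, is at least its expectation with probability at least $1/12$.

*Proof.* Let $X$ be the centered combination, with variance $\sigma^2$. We may assume $\sigma>0$. A sign with mean $\mu$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$, so $\mathrm EX^4\le3\sigma^4$. Hölder's inequality gives $\mathrm E|X|\ge\sigma/\sqrt3$, and hence $\mathrm E\max\{X,0\}\ge\sigma/\sqrt{12}$. By Cauchy–Schwarz, $\Pr[X>0]\ge1/12$. ∎

The next lemma is a robust form of the known fact that near-optimal strategies in random games have large support (Althöfer, 1994; Klein and Young, 1999). Put $q=\lfloor10^{-6}\varepsilon^{-2}\ln n\rfloor$.

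**Lemma B.2.** Let $n^{-0.49}\le\varepsilon\le0.005$. Let $M$ be a random $n\times n$ sign matrix in which at least $n/2$ rows consist of independent uniform signs. With probability $1-o(1)$, every distribution $y$ with $\max_i(My)_i\le2\varepsilon$ puts mass less than $1/2$ on every set of at most $q$ columns.

*Proof.* Suppose that $y$ is a counterexample, with mass at least $1/2$ on a set $J$ of at most $q$ columns. Draw $s=O(\varepsilon^{-2}\ln n)$ columns from $y$. By Hoeffding's inequality, some outcome has an empirical distribution $y'$ with $\max_i(My')_i\le3\varepsilon$ and $y'(J)\ge1/4$. It suffices to rule out all such $y'$.

Fix $y'$ and a set $J$ with $|J|\le q$ and $y'(J)\ge1/4$. Let $\pi$ be the probability that a row of uniform signs has payoff at least $4\varepsilon$ against $y'$. Change the law of the row so that its entries in $J$ have mean $16\varepsilon$. The new law has divergence at most $256q\varepsilon^2$ from the old one. By Lemma B.1, it gives the event probability at least $1/12$. Fact 3.2 now yields
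$$\pi\ge2^{-12}e^{-3072q\varepsilon^2}\ge2^{-12}n^{-0.01}.$$
So $\max_i(My')_i\le3\varepsilon$ has probability at most $\exp(-2^{-13}n^{0.99})$. The number of possible $y'$ is at most $n^s=\exp(O(n^{0.98}\ln^2n))$, and a union bound finishes the proof. ∎

### B.2 Proof of the Lower Bound in Theorem 1.5

First let $n^{-0.49}\le\varepsilon\le0.005$, and consider an algorithm with error at most $0.01$ that makes at most $\tau$ queries. We may assume that it never repeats a query.

**Construct a random matrix.** Take the games $A^U$ of Section 4.2 with $\lfloor n/2\rfloor$ rows and $\lfloor n^{0.01}\rfloor$ columns. Then $h\ge n/5$ and
$$\kappa=\Omega\big(\max\{\ln n,\ \varepsilon^{-0.02}\}\big).\tag{6}$$
Enlarge $A^U$ to an $n\times n$ matrix by adding zero rows and repeating each column at least $n^{0.99}-1$ times. The input $M$ has independent $\pm1$ entries with means $A^U_{ij}$. Each query is then a fresh $\pm1$ sample, so the divergence condition of Lemma 4.1 holds.

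Take the mixture from property (b) for groups covering $U$, and spread it evenly over the repeated columns. Every row has expected payoff at most $0$ against it. By Hoeffding's inequality, the value of $M$ is at most $\varepsilon$ except with probability $n\exp(-\varepsilon^2(n^{0.99}-1)/2)=o(1)$. So the output $y$ satisfies
$$\max_i(My)_i\le2\varepsilon\tag{7}$$
with probability at least $0.99-o(1)$.

**Extract a set from the output.** For $i\in I$, let $\theta_i$ be the $y$-mass of the queried entries of row $i$. Let $f_i$ be the payoff of row $i$ against $y$ when each unqueried entry is replaced by $A^\emptyset_{ij}$. Both are functions of the transcript. Define
$$S=\{i\in I:\ \theta_i\ge1/2\ \text{ or }\ f_i\le-48\varepsilon\}.$$

**The set contains $U$.** Given the transcript, the unqueried entries are independent and keep their original laws. So $(My)_i$ has conditional mean $f_i+\gamma(1-\theta_i)\mathbb 1[i\in U]$. If this exceeds $2\varepsilon$ for some $i\in I$, then (7) fails with conditional probability at least $1/12$, by Lemma B.1. Hence, with probability at least $0.88-o(1)$,
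$$f_i+\gamma(1-\theta_i)\,\mathbb 1[i\in U]\le2\varepsilon\qquad\text{for all }i\in I.\tag{8}$$
Since $\gamma=100\varepsilon$, (8) implies $U\subseteq S$.

**The set is small.** For each column $j$, sum $M_{ij}-A^U_{ij}$ over its queried entries with $i\in I$. By Fact 3.1, all $n$ sums are at least $-\varepsilon h$, except with probability $2ne^{-\varepsilon^2h/2}=o(1)$. Together with property (a) and $A^U\ge A^\emptyset$, this shows that the average of $f_i$ over $I$ is at least $-2\varepsilon$.

Under (8), the numbers $2\varepsilon-f_i$ are therefore nonnegative with average at most $4\varepsilon$. So at most $0.08h$ rows have $f_i\le-48\varepsilon$.

Under (7) and the event of Lemma B.2, a row with $\theta_i\ge1/2$ has received more than $q$ queries. If $\tau\ge hq/4$, then $\tau=\Omega(n\varepsilon^{-2}\ln n)$, which already gives the claimed bound. Otherwise, there are at most $h/4$ such rows.

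Altogether, $U\subseteq S$ and $|S|\le h/2$ with probability at least $0.87-o(1)$. Lemma 4.1 with $\beta=1$, together with (6), gives $\tau=\Omega(n\varepsilon^{-2}\ln(\varepsilon^{-1}\ln n))$.

**Error $1/3$.** Let $\varepsilon\le0.001$, and suppose that an algorithm has error at most $1/3$ and makes at most $\tau$ queries. Run it six times. Estimate the Gap of each output to within $\varepsilon/2$, with error at most $0.001$, by running Med-Elim for each player and then pulling the returned action. This takes $O(n\varepsilon^{-2})$ queries.

The output with the smallest estimate is a $2\varepsilon$-equilibrium with probability at least $0.99$. Therefore
$$6\tau+O(n\varepsilon^{-2})=\Omega\big(n\varepsilon^{-2}\ln(\varepsilon^{-1}\ln n)\big),$$
which proves the claim for large $n$. ∎

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 1.6

In a zero-sum game, the marginals of an $\varepsilon$-coarse correlated equilibrium form a $2\varepsilon$-equilibrium. The lower bound thus follows from Section 4.2, after adding $\nu-2$ dummy players.

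For the upper bound, use the parameters of Section 5 with $m=n$, and let $K_0$ depend on $\nu$. We replace Solve by the following procedure, with $s$ and $D$ as in Appendix A.1.

Each player's pool consists of her actions in $R$ and $s$ independent uniform actions. All players run Hedge on their pools for $D$ steps, with negated payoffs as losses. At each step, each player draws an action from her distribution and samples every action of her pool against the others' draws. Let $\mu$ be the empirical distribution of the $D$ drawn profiles. For each player, let $v$ be the average over the steps of her observed payoffs, weighted by her Hedge distribution.

Define the excess of an action as its payoff against $\mu$, minus its owner's $v+2\varepsilon$. By Facts 3.1 and 5.2, except with probability $O(\nu K^{-5})$:

- no pool action has positive excess;
- every excess is at most $2$;
- each player's payoff under $\mu$ is at least her $v-2\varepsilon$.

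If $n<K^{40}$, run this procedure once with all actions in the pools. It gives a $4\varepsilon$-coarse correlated equilibrium from $O_\nu(n\varepsilon^{-2}\ln K)$ samples.

Otherwise $\varepsilon\ge K^{-2}$, by (1). There are at most $n^{\nu D}\le e^{\nu K^7}$ possible values of $\mu$. The union bound used for columns in Appendix A.1 shows that each player has at most $K^{18}$ outliers, except with probability $\nu e^{\nu K^7-K^8}$.

Now run Algorithm 1, pulling every action against $\mu_t$ in round $t$. Sections 5.3 to 5.5 apply with only the constants changed. By (2), the average of the $\mu_t$ is an $8\varepsilon$-coarse correlated equilibrium. Rescale $\varepsilon$. ∎

### C.2 Proof of Corollary 1.7

Suppose that an algorithm has expected regret at most $\rho$ against every adaptive adversary. By averaging, this includes randomized adversaries.

Let two independent copies play an $n\times n$ game $A$ for $N$ rounds. In round $t$, draw a fresh sign matrix $X^t$ with mean $A$. If the copies choose $i_t$ and $j_t$, their reward vectors are $X^t_{\cdot j_t}$ and $-X^t_{i_t\cdot}$. Each copy faces an adaptive adversary, and each round uses one sample of $A$. The sum of the two regrets is
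$$\max_i\sum_tX^t_{ij_t}-\min_j\sum_tX^t_{i_tj}.$$
Let $x$ and $y$ be the empirical distributions of the plays. By Fact 3.1 and a union bound, replacing $X^t$ by $A$ changes this expression by $O(\sqrt{N\ln n})$ in expectation. So for every $A$,
$$N\cdot\mathrm E\operatorname{Gap}(x,y)\le2\rho+O(\sqrt{N\ln n}).$$

Take $\varepsilon=c\sqrt{(n\ln n)/N}$ for a small constant $c$. Since $N\ge n^2$, we have $k\ge\sqrt n$. By Theorem 1.4 for $\pm1$ samples, a $0.01$-correct algorithm needs $\Omega(N/c^2)$ samples, which is more than $N$. So on some game $\operatorname{Gap}(x,y)>\varepsilon$ with probability greater than $0.01$. It follows that
$$2\rho\ge0.01\,c\sqrt{nN\ln n}-O(\sqrt{N\ln n}),$$
which proves the corollary for large $n$. ∎
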